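\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\ConvD}{\overset{d}{\rightarrow}}

\title{The universality class of the critical limit\\ for discrete chaos processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BT16} proved that the partial sums of a discrete chaos process of order $k\ge2$ at the boundary between short and long memory, divided by $\sqrt{N\ln N}$, converge to the same Brownian motion for every standardized i.i.d.\ noise with a finite third moment. Keeping their assumptions on the kernel, we determine how far this universality extends. If the law of the standardized noise may depend on $N$, their conclusion holds if and only if a Lindeberg condition holds at every level $N^\theta$ with $\theta>1/(2k)$. Under the ordinary Lindeberg condition, and for every centered noise in the domain of attraction of the normal law, the limit is still Brownian, with $\ln N$ replaced by an explicit functional of the noise. For a standardized L\'evy noise in continuous time, we find the necessary and sufficient condition under which the analogue of the generalized Hermite process exists, as a principal value, at the critical exponent. The condition fails for Gaussian noise and holds for Poisson noise. Whenever it holds, the limit variance is $k/(k-1)$ times the discrete one. The limit theorems are functional, and tightness is deduced from the Carleson--Hunt theorem.
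\end{abstract}

\section{Introduction}

In \citet{BT16}, a critical limit theorem was obtained for the discrete chaos process
\begin{equation}\label{eq:X}
X(n)=\sum_{-\infty<i_1,\ldots,i_k<n}a(n-i_1,\ldots,n-i_k)\,\epsilon_{i_1}\cdots\epsilon_{i_k},\qquad k\ge2 .
\end{equation}
The coefficient $a(\cdot)$ is symmetric, is zero on the diagonals, and is asymptotic to a homogeneous function $g$ of exponent $-(k+1)/2$. The precise assumptions on $a(\cdot)$ are recalled in Section \ref{Sec:setting} and apply to all our limit theorems. If the $\epsilon_i$ are i.i.d., standardized (mean $0$, variance $1$) and have a finite third moment, then
\begin{equation}\label{eq:BT}
\frac1{\sqrt{N\ln N}}\sum_{n=1}^{[Nt]}X(n)\Rightarrow\sigma B(t),
\end{equation}
where $B$ is a standard Brownian motion and $\sigma>0$ depends only on $g$.

The proof of (\ref{eq:BT}) uses the universality theorem of \citet{NPR}. Remark 2.8 of \cite{BT16} explains why that theorem does not reach the increments of a Poisson measure over small cells. This suggests a question about the critical limit itself. Which noises obey (\ref{eq:BT}), and what replaces it for noises that are sparse, have infinite variance, or live in continuous time? We obtain the following answers.
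\begin{enumerate}
\item Let the standardized i.i.d.\ noise have the law of a variable $\epsilon_N$ which may depend on $N$. Then (\ref{eq:BT}) holds if and only if $\E[\epsilon_N^2;|\epsilon_N|>N^\theta]\to0$ for every $\theta>1/(2k)$. For a fixed law, two moments are therefore enough.
\item Under the usual Lindeberg condition, and for any fixed centered law in the domain of attraction of the normal law, the limit is still $\sigma B$, with an explicit normalization that depends on the noise. For Student noise with two degrees of freedom, its square is asymptotic to
\[
\frac1{k+1}\Big(1+\frac1{1!}+\cdots+\frac1{k!}\Big)N(\ln N)^{k+1}.
\]
\item Replace the sums by integrals with respect to a standardized L\'evy noise. For Gaussian noise the resulting process diverges. It exists as a principal value exactly when the small jumps pass an integral test, which also excludes a Gaussian component. In that case (\ref{eq:BT}) holds with $\sigma^2$ replaced by $\frac{k}{k-1}\sigma^2$, whatever the law of the jumps.
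\end{enumerate}

These results have a common explanation. Group the terms of the partial sum by the diameter of $\{i_1,\ldots,i_k\}$. Each dyadic range of diameters between $1$ and $N$ carries about the same variance, and this produces the logarithm. But rare values of the noise are not found close to each other in a typical sample. Some scales thus contribute to the variance without contributing to the limit law, and the normalization must count only the others. For example, the closest $k$ points of a Poisson process on $[0,T]$ have diameter of order $T^{-1/(k-1)}$, and $\ln(T/T^{-1/(k-1)})=\frac k{k-1}\ln T$.

The boundary case for functions of Gaussian sequences goes back to \citet{BM}. Rates of convergence were found by \citet{BN} and \citet{NV}. Invariance principles for polynomial forms under Lindeberg-type conditions begin with \citet{Rotar}. \citet{DVZ} transfer asymptotic normality from Poisson to Gaussian multiple integrals when the fourth cumulants tend to zero, and \citet{BP} show that the opposite transfer can fail. These comparisons preserve the variance, so they cannot produce the normalizations above. For linear processes with long memory and noise in the domain of attraction of the normal law, see \citet{PS}. Truncating a multilinear form along all subsets of its variables is a known device, used by \citet{KS} for the existence of multiple integrals and by \citet{LZ} for the law of large numbers. To our knowledge, the dependence of the critical limit on the noise has not been studied before.

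Section \ref{Sec:forms} contains a maximal inequality and a criterion for asymptotic normality, both for general multilinear forms. The model is described in Section \ref{Sec:setting}, and the limit theorems are stated in Section \ref{Sec:statement}. Sections \ref{Sec:proof main}--\ref{Sec:proof levy} contain their proofs.

\section{Multilinear forms with general kernels}\label{Sec:forms}

Truncation destroys the product structure of the terms of (\ref{eq:X}), so we need a larger class of forms. For an integer $N\ge1$, let
\[
\T=N^{-1}\mathbb{Z},\qquad \Delta=\{\bx\in\T^k:x_1<\cdots<x_k\},
\]
and let $U_x$, $x\in\T$, be i.i.d.\ real random variables with law $P$. We consider functions $\varphi(\bx,\bu)$ on $\T^k\times\R^k$ which are $P^k$-integrable in $\bu$ and vanish for $\bx$ outside a finite subset of $\Delta$. Let $P_j$ denote integration in $u_j$ with respect to $P$, and set
\[
\bar\varphi=(I-P_1)\cdots(I-P_k)\varphi,\qquad
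J(\varphi)=\sum_{\bx\in\Delta}\bar\varphi(\bx,U_{x_1},\ldots,U_{x_k}).
\]
Let $m$ be the product of the counting measure on $\T$ and $P$. For $S\subset\{1,\ldots,k\}$, write $dm^S$ for integration in the pairs $(x_j,u_j)$, $j\in S$, and put
\[
\|\varphi\|_{S,q}=\Big(\int\Big(\int\varphi^2\,dm^{S^c}\Big)^{q/2}dm^S\Big)^{1/q}.
\]
For $S=\emptyset$ this is the norm of $L^2(m^k)$, which we write $\|\varphi\|$. The $P_j$ are commuting orthogonal projections of $L^2(m^k)$, and they are contractions for each $\|\cdot\|_{S,4}$. Hence
\begin{equation}\label{eq:basic}
\E J(\varphi)^2=\|\bar\varphi\|^2\le\|\varphi\|^2,\qquad
\|\varphi-\bar\varphi\|\le\sum_{j=1}^k\|P_j\varphi\|,\qquad
\|\bar\varphi\|_{S,4}\le2^k\|\varphi\|_{S,4}.
\end{equation}

The first result controls the partial sums over a moving half-space.

\begin{Thm}\label{Thm:max}
For $\bc\in\R^k$, let $J^*=\sup_{t\in\R}|J(\varphi1_{\{\langle\bc,\bx\rangle\le t\}})|$. There is a constant $C$, depending only on $k$, such that
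\begin{align}
\|J^*\|_{L^q}&\le C\|\varphi\|_{S,q}\qquad\text{for every $S$ and every $q\in[1,2]$},\label{eq:max q}\\
\|J^*\|_{L^4}&\le C\sum_{S\subset\{1,\ldots,k\}}\|\varphi\|_{S,4}.\label{eq:max 4}
\end{align}
\end{Thm}

\begin{Rem}
We reduce the sums over half-spaces to a Fourier series in one variable. This idea is due to \citet{Fef} for multiple Fourier series, and \citet{HS} use it for Dirichlet series. Moment bounds of this type without the supremum are standard; see \citet{GLZ}.
\end{Rem}

\begin{proof}[Proof of Theorem \ref{Thm:max}]
Let $1\le q\le4$. There are finitely many partial sums, so $J^*$ is the norm of a multilinear form with values in a finite-dimensional normed space. Let $U^{(1)},\ldots,U^{(k)}$ be independent copies of $(U_x)$. By the decoupling inequality (\citet{dPG}, Theorem 3.1.1), the $L^q$ norm of such a form is at most $C$ times that of the form in which $U_{x_j}$ is replaced by $U^{(j)}_{x_j}$.

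Let $\zeta_x$ and $\zeta^{(j)}_x$ be further independent variables, uniform on the unit circle. For independent random vectors $Y_x$, the $L^q$ norm of $\sum(Y_x-\E Y_x)$ is at most four times that of $\sum\zeta_xY_x$. To see this, symmetrize with the signs of $\mathrm{Re}\,\zeta_x$ and use Jensen's inequality. Applying this fact conditionally to each of the $k$ copies, we get
\[
\|J^*\|_{L^q}\le C\Big\|\sup_t\Big|\sum_{\langle\bc,\bx\rangle\le t}\varphi_{\bx}\,\zeta^{(1)}_{x_1}\cdots\zeta^{(k)}_{x_k}\Big|\Big\|_{L^q},
\qquad\varphi_\bx=\varphi(\bx,U^{(1)}_{x_1},\ldots,U^{(k)}_{x_k}).
\]
A small perturbation of $\bc$ preserves the strict inequalities among the finitely many relevant numbers $\langle\bc,\bx\rangle$, and so can only enlarge the family of partial sums. We may therefore take $\bc$ rational and, after rescaling it, assume that all $c_jx_j$ are integers.

Fix the $\varphi_\bx$. Multiplying each $\zeta^{(j)}_x$ by $e^{i\theta c_jx}$ does not change the joint law, and turns the sums above into the partial sums of a trigonometric polynomial in $\theta$. By the Carleson--Hunt theorem \cite{Hunt}, the supremum of these partial sums has $L^4(d\theta)$ norm at most an absolute constant times that of the polynomial. Average over $\theta$ and then apply Khintchine's inequality $k$ times. This gives
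\[
\E_\zeta\sup_t\Big|\sum_{\langle\bc,\bx\rangle\le t}\varphi_{\bx}\zeta^{(1)}_{x_1}\cdots\zeta^{(k)}_{x_k}\Big|^4
\le C\,\E_\zeta\Big|\sum_{\bx}\varphi_{\bx}\zeta^{(1)}_{x_1}\cdots\zeta^{(k)}_{x_k}\Big|^4
\le C\Big(\sum_\bx\varphi_\bx^2\Big)^2 .
\]
Hence $\E(J^*)^q\le C\,\E(\sum_\bx\varphi_\bx^2)^{q/2}$.

If $q\le2$, apply Jensen's inequality to the copies $U^{(j)}$ with $j\notin S$, and then the subadditivity of $y\mapsto y^{q/2}$ to the sum over $(x_j)_{j\in S}$. This proves (\ref{eq:max q}). If $q=4$, expand the square. The pairs $(\bx,\bx')$ with $\{j:x_j=x_j'\}=S$ contribute at most $\|\varphi\|_{S,4}^4$, which proves (\ref{eq:max 4}).
\end{proof}

The next criterion is a convenient consequence of a theorem of \citet{dJ}. For a symmetric square summable $f$ on $\T^k$, the contraction $f\star_rf$ is obtained from $f\otimes f$ by identifying $r$ variables of the first factor with $r$ variables of the second and summing over them.

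\begin{Thm}\label{Thm:criterion}
Let $\varphi_n$ be functions as above, where $N$ and $P$ may depend on $n$. Suppose that
\begin{enumerate}
\item $\E J(\varphi_n)^2\to s^2\in(0,\infty)$;
\item $\|\varphi_n\|_{S,4}\to0$ for every nonempty $S$;
\item $\|\varphi_n(\bx,\cdot)\|_{L^2(P^k)}\le f_n(\bx)$, where $f_n\ge0$ is symmetric and square summable, and $\|f_n\star_rf_n\|_{\ell^2}\to0$ for $r=1,\ldots,k-1$.
\end{enumerate}
Then $J(\varphi_n)\ConvD N(0,s^2)$.
\end{Thm}

The norms of the $f_n$ need not be bounded, and in our application they may diverge.

\begin{proof}
We drop the index $n$, identify $\bx$ with the set of its coordinates, and call the points of $\T$ sites. Put
\[
W_\bx=\bar\varphi(\bx,U_{x_1},\ldots,U_{x_k}),\qquad w_\bx=\|W_\bx\|_{L^2}\le f(\bx),\qquad \Gamma=\max_{S\ne\emptyset}\|\bar\varphi\|_{S,4}\to0 .
\]
De Jong's theorem (see also \citet{DP}, Theorem 1.2) gives the conclusion if $\max_z\sum_{\bx\ni z}w_\bx^2\to0$ and $\E J(\varphi)^4\to3s^4$. The first condition holds because, by Jensen's inequality,
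\begin{equation}\label{eq:influence}
\sum_{z\in\T}\Big(\sum_{\bx\ni z}w_\bx^2\Big)^2\le k^2\Gamma^4 .
\end{equation}
For the second, note that $\E W_{\bx^1}W_{\bx^2}W_{\bx^3}W_{\bx^4}=0$ if some site belongs to exactly one of the four sets. The remaining quadruples are of three types.

\emph{(a) The sets form two equal pairs, disjoint from each other.} By (\ref{eq:influence}), these contribute $3(\sum w_\bx^2)^2+O(\Gamma^4)$, which tends to $3s^4$.

\emph{(b) Each site that occurs belongs to exactly two sets, and the intersection graph of the sets is connected.} The Cauchy--Schwarz inequality, applied one site at a time, bounds the term in absolute value by $f(\bx^1)\cdots f(\bx^4)$. By the diagram formula, the sum of these products is at most the fourth cumulant of the multiple Wiener--It\^o integral with kernel $f$. That cumulant is at most $C\sum_{r=1}^{k-1}\|f\star_rf\|^2_{\ell^2}$ (\citet{NP}, Lemma 5.2.4), which tends to $0$.

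\emph{(c) Some site belongs to at least three sets}, say to $\bx^1,\bx^2,\bx^3$. Fix the pattern of coincidences among the $4k$ coordinates. Its contribution is bounded by the integral of a product of four factors $|\bar\varphi|$, with one $m$-integration for each site. Let $\Psi$ be the product of the first two factors, integrated over the variables that occur only in them. Define $\Psi'$ in the same way from the last two factors. Every other variable occurs in both $\Psi$ and $\Psi'$, so the integral is at most $\|\Psi\|_{L^2}\|\Psi'\|_{L^2}$.

Let $S$ and $S'$ be the positions, in the first and in the second factor, of their common variables that have not been integrated out. Two applications of the Cauchy--Schwarz inequality give $\|\Psi\|_{L^2}\le\|\bar\varphi\|_{S,4}\|\bar\varphi\|_{S',4}$. This is at most $\Gamma^2$, since $S$ and $S'$ are nonempty. In the same way $\|\Psi'\|_{L^2}\le\max(\Gamma,\|\bar\varphi\|)^2$. Hence the contribution tends to $0$.
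\end{proof}

\section{Application: the critical limit for general noise}

\subsection{The setting}\label{Sec:setting}

Let $k\ge2$, $\alpha=-(k+1)/2$, $\R_+=(0,\infty)$ and $\one=(1,\ldots,1)$. The assumptions on the kernel are those of \cite{BT16}. The function $g$ on $\R_+^k$ is symmetric, a.e.\ continuous and homogeneous of exponent $\alpha$. It satisfies $|g|\le g^*$, where $g^*$ is a finite sum of monomials
\begin{equation}\label{eq:monomial}
c\,y_1^{\gamma_1}\cdots y_k^{\gamma_k},\qquad c>0,\quad-1<\gamma_j<-\tfrac12,\quad\gamma_1+\cdots+\gamma_k=\alpha .
\end{equation}
We may take $g^*$ symmetric. Both functions are extended by $0$ outside $\R_+^k$. We write $H\in(1/2,1)$ for the smallest of the numbers $|\gamma_j|$ occurring in $g^*$. We assume that $C_g>0$, where\footnote{The constant in \cite{BT16} is written $2C_g$. The factor $k!$ is needed when (\ref{eq:X}) runs over all orderings of the indices.}
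\[
C_g=\int_{\R_+^k}g(\by)g(\by+\one)\,d\by,\qquad\sigma^2=2\,k!\,C_g .
\]
The coefficient $a(\cdot)$ on $\{1,2,\ldots\}^k$ is zero on the diagonals and equals $g(\mathbf i)L(\mathbf i)$ elsewhere, where $L$ is symmetric and $L(\mathbf i)\to1$ as $|\mathbf i|\to\infty$.

\emph{Discrete time.} For each $N$, let $\epsilon_{N,i}$, $i\in\mathbb Z$, be i.i.d.\ copies of a centered variable $\epsilon_N$ with $\E|\epsilon_N|^p<\infty$, where $p\in(1/H,2]$ is fixed. Let $X_N(n)$ be the process (\ref{eq:X}) built on this noise. Since $\sum|a(\mathbf i)|^p<\infty$, the series converges in $L^p$, by (\ref{eq:max q}) with $S=\{1,\ldots,k\}$.

\emph{Continuous time.} A \emph{standardized L\'evy noise} is an independently scattered random measure $\xi$ on $\R$ such that
\[
\ln\E e^{i\theta\xi(A)}=|A|\,\psi(\theta),\qquad\psi(\theta)=\int\frac{e^{i\theta u}-1-i\theta u}{u^2}\,\kappa(du),
\]
where $\kappa$ is a probability measure on $\R$ and the integrand equals $-\theta^2/2$ at $u=0$. The unit masses at $0$ and at $1$ give Gaussian and compensated Poisson noise respectively. Let $\ell(\bx)=\max_jx_j-\min_jx_j$ be the diameter of $\bx$. For $\delta>0$ define the off-diagonal multiple integral
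\begin{equation}\label{eq:Z delta}
Z^\delta(t)=\int_{\R^k}'1_{\{\ell(\bx)\ge\delta\}}\int_0^tg(s\one-\bx)\,ds\;\xi(dx_1)\cdots\xi(dx_k).
\end{equation}
We shall see that the integrand is square integrable and that $Z^\delta$ has a continuous version, which we always use. For Gaussian noise, $\delta=0$ and a long-memory exponent, (\ref{eq:Z delta}) is the generalized Hermite process of \citet{BT14}.

In both settings, the scales that survive in the limit are counted by the function
\begin{equation}\label{eq:lambda}
\lambda(\bu)=\min_{S\subset\{1,\ldots,k\},\,|S|\ge2}\ \frac1{|S|-1}\sum_{j\in S}\ln^+\frac1{u_j^2}\ \in[0,\infty],\qquad\bu\in\R^k .
\end{equation}

\subsection{Statement of the limit theorems}\label{Sec:statement}

The arrow $\Rightarrow$ stands for weak convergence in $D[0,1]$, or in $C[0,1]$ when the processes are continuous. Define
\[
\Lambda_N=\E\Big[\epsilon_{N,1}^2\cdots\epsilon_{N,k}^2\,\min\Big\{\ln N,\ \lambda\Big(\frac{\epsilon_{N,1}}{\sqrt N},\ldots,\frac{\epsilon_{N,k}}{\sqrt N}\Big)\Big\};\ \max_{1\le j\le k}|\epsilon_{N,j}|\le\sqrt N\Big].
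\]

\begin{Thm}[General noise]\label{Thm:main}
Suppose that $\E\epsilon_N=0$ and that, for some $p\in(1/H,2]$ and every $\eta\in(0,1]$,
\begin{equation}\label{eq:noise}
\E\big[\epsilon_N^2;|\epsilon_N|\le\eta\sqrt N\big]\to1,\qquad
N^{1-p/2}\,\E\big[|\epsilon_N|^p;|\epsilon_N|>\sqrt N\big]\to0 .
\end{equation}
Then $\Lambda_N\to\infty$ and
\[
\frac1{\sqrt{N\Lambda_N}}\sum_{n=1}^{[Nt]}X_N(n)\Rightarrow\sigma B(t).
\]
\end{Thm}

For standardized noise, (\ref{eq:noise}) with $p=2$ is the Lindeberg condition. The next theorem does not assume it.

\begin{Thm}[Universality class]\label{Thm:class}
Suppose that $\E\epsilon_N=0$ and $\E\epsilon_N^2=1$. Each of the three statements below implies the other two.
\begin{enumerate}
\item $(N\ln N)^{-1/2}\sum_{n=1}^{[Nt]}X_N(n)\Rightarrow\sigma B(t)$.
\item $(N\ln N)^{-1/2}\sum_{n=1}^{N}X_N(n)\ConvD N(0,\sigma^2)$.
\item $\E[\epsilon_N^2;|\epsilon_N|>N^\theta]\to0$ for every $\theta>1/(2k)$.
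\end{enumerate}
\end{Thm}

\begin{Rem}
Let $0\le\beta<1$, and let $\epsilon_N$ equal $\pm N^{\beta/2}$ with probability $N^{-\beta}/2$ each, and $0$ otherwise. The Lindeberg condition holds, and the variance of the partial sum does not depend on $\beta$. However,
\[
\Lambda_N=\min\Big\{1,\frac{k(1-\beta)}{k-1}\Big\}\ln N .
\]
Under the normalization of (\ref{eq:BT}), the limit variance is thus $\sigma^2$ up to $\beta=1/k$, and then decreases linearly to $0$.
\end{Rem}

\begin{Thm}[Domain of attraction of the normal law]\label{Thm:DAN}
Let the $\epsilon_i$ in (\ref{eq:X}) be i.i.d., centered and nondegenerate, with $K(x)=\E[\epsilon_1^2;|\epsilon_1|\le x]$ slowly varying at infinity. Choose $b_N\to\infty$ with $b_N^2\sim NK(b_N)$. Then $A_N^{-1}\sum_{n=1}^{[Nt]}X(n)\Rightarrow\sigma B(t)$, where
\[
A_N^2=N\,\E\Big[\epsilon_1^2\cdots\epsilon_k^2\,\min\Big\{\ln N,\ \lambda\Big(\frac{\epsilon_1}{b_N},\ldots,\frac{\epsilon_k}{b_N}\Big)\Big\};\ \max_{1\le j\le k}|\epsilon_j|\le b_N\Big].
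\]
In particular, if $\Prob(|\epsilon_1|>x)\sim cx^{-2}$ with $c>0$, then
\begin{equation}\label{eq:student}
A_N^2\sim\frac{c^k}{k+1}\Big(\sum_{r=0}^k\frac1{r!}\Big)N(\ln N)^{k+1}.
\end{equation}
\end{Thm}

We turn to continuous time.

\begin{Thm}[Existence at the critical exponent]\label{Thm:exist}
For a standardized L\'evy noise, each of the three statements below implies the other two.
\begin{enumerate}
\item The measure $\kappa$ satisfies
\begin{equation}\label{eq:test}
\int_0^1\kappa([-u,u])^{k-1}\,\frac{du}u<\infty .
\end{equation}
\item There is a continuous process $Z$ such that $\E\sup_{t\le T}|Z^\delta(t)-Z(t)|\to0$ as $\delta\to0$, for every $T>0$.
\item The variables $Z^{\delta_n}(1)$ are tight for some sequence $\delta_n\to0$.
\end{enumerate}
\end{Thm}

Condition (\ref{eq:test}) excludes a Gaussian component. It holds whenever $\int\ln^+(1/|u|)\,\kappa(du)<\infty$, and so for standardized compound Poisson, gamma and tempered stable noise.

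\begin{Thm}[Continuous time]\label{Thm:levy}
Let $\xi$ be a standardized L\'evy noise, and let $T\to\infty$.
\begin{enumerate}
\item If (\ref{eq:test}) holds, then
\[
\frac{Z(Tt)}{\sqrt{T\ln T}}\Rightarrow\sqrt{\frac k{k-1}}\;\sigma B(t).
\]
\item Whether or not (\ref{eq:test}) holds, if $\delta=T^{-\beta}$ with $\beta\ge0$, then
\[
\frac{Z^\delta(Tt)}{\sqrt{T\ln T}}\Rightarrow\Big(1+\E\min\Big\{\beta,\frac1{(G-1)^+}\Big\}\Big)^{1/2}\sigma B(t),
\]
where $G$ is binomial with parameters $k$ and $1-\kappa(\{0\})$, and $1/0=\infty$.
\end{enumerate}
\end{Thm}

\begin{Rem}
By part 2, all standardized L\'evy noises give the same limit if and only if $\beta\le1/(k-1)$. Beyond this value the limit variance keeps growing for Gaussian noise, while it stays at $\frac k{k-1}\sigma^2$ for every noise without a Gaussian component. For the critical kernels, this locates the breakdown of universality discussed in Remark 2.8 of \cite{BT16}.
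\end{Rem}

\subsection{Proof of Theorem \ref{Thm:main}}\label{Sec:proof main}

We rescale time to the lattice $\T=N^{-1}\mathbb Z$. Let $\up s$ be the smallest point of $\T$ which is not less than $s$; for vectors this is applied to each coordinate. Set $U_x=\epsilon_{N,Nx}/\sqrt N$, with law $P$. Let $\mu$ give mass $1/N$ to each point of $\T$, and let $\nu=NP$. Then $m=\mu\otimes\nu$. In this section we assume that $\E U_0=0$ and
\begin{equation}\label{eq:standing}
\int(u^2\wedge|u|^p)\,\nu(du)\le2 .
\end{equation}
This holds for large $N$ under (\ref{eq:noise}), and it holds with $p=2$ for every standardized noise. Constants $C$ may depend on $a(\cdot)$, $g^*$ and $p$, but never on $N$, $\nu$ or the cutoff $\delta$ introduced next.

Put $g_N(\by)=N^{-\alpha}a(N\up\by)$ on $\R_+^k$ and $g_N=0$ elsewhere, so that $|g_N(\by)|\le Cg^*(\up\by)\le Cg^*(\by)$. For $1/N\le\delta<1$ and $t\in[0,1]$, let
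\[
Z_N^\delta(t)=k!\sum_{\bx\in\Delta,\ \ell(\bx)\ge\delta}\ \int_0^tg_N(s\one-\bx)\,ds\;U_{x_1}\cdots U_{x_k}.
\]
For $\delta=1/N$ the restriction is void, and $Z_N^\delta$ is the linear interpolation of $N^{-1/2}\sum_{n=1}^{[Nt]}X_N(n)$. Larger values of $\delta$ will be needed in continuous time.

For $|S|\ge2$ define
\[
d_S(\bu)=\prod_{j\in S}(1\wedge u_j^2)^{1/(|S|-1)},\qquad d=\max_{|S|\ge2}d_S=e^{-\lambda},\qquad\lambda_\delta=\ln\frac1{\delta\vee d}.
\]
We will discard a term when its diameter is smaller than $d(U_{x_1},\ldots,U_{x_k})$. Let
\[
\pi(du)=u^21_{\{|u|\le1\}}\nu(du),\qquad\hat\pi(du)=u^2\nu(du),\qquad\Lambda=\int\lambda_\delta\,d\pi^k ,
\]
and let $|\pi|$ be the mass of $\pi$. Thus $\Lambda=\Lambda_N$ when $\delta=1/N$. The function $\lambda_\delta$ is bounded, continuous and symmetric. It is nonincreasing in each $|u_j|$, and does not vary with $u_j$ on $|u_j|\ge1$. Consequently, when $|\pi|>0$,
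\begin{align}
&\int\lambda_\delta(1,u_2,\ldots,u_k)\,d\pi^{k-1}\le\Lambda/|\pi|,\label{eq:mono1}\\
&\Lambda\le\int\lambda_\delta\,d\hat\pi^k\le\Lambda/|\pi|^k\qquad\text{if $\hat\pi$ is a probability measure.}\label{eq:mono2}
\end{align}

We begin with the terms that involve the remote past.

\begin{Lem}\label{Lem:remote}
Let $b\in(0,1]$ and $|h(s,\bx)|\le g^*(\up s\one-\bx)1_{\{s-x_1>b\}}$. For every interval $I\subset[0,1]$,
\[
\Big\|\sum_{\bx\in\Delta}\int_Ih(s,\bx)\,ds\;U_{x_1}\cdots U_{x_k}\Big\|_{L^p}\le C_b|I|^H .
\]
\end{Lem}

\begin{proof}
Split $u_1\cdots u_k$ according to $S=\{j:|u_j|>1\}$, and apply (\ref{eq:max q}) with $q=p$, first to finite sums. By (\ref{eq:standing}), it suffices to bound the norm of $\int_I|h(s,\cdot)|\,ds$ in $L^p(\mu^S;L^2(\mu^{S^c}))$ by $C_b|I|^H$.

Consider one monomial (\ref{eq:monomial}), and split it according to $Q=\{j:s-x_j\le b\}$. Note that $1\notin Q$. A factor with $j\notin Q$ is at most $C_b(1+|x_j|)^{\gamma_j}$, which has bounded norms in $L^p(\mu)$ and $L^2(\mu)$ because $pH>1$. The variables $x_j$ with $j\in Q$ lie in $[-1,1]$, so by H\"older's inequality we may use the $L^2$ norm in all of them. By Lemma 3.7 of \cite{BT16}, or by comparison with an integral,
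\[
\int_{x<s\wedge s'}(\up s-x)^{\gamma_j}(\up{s'}-x)^{\gamma_j}\mu(dx)\le C\big(N^{-1}\vee|\up s-\up{s'}|\big)^{2\gamma_j+1}\le C|s-s'|^{2\gamma_j+1}.
\]
The $k$ negative numbers $2\gamma_j+1$ add up to $-1$, so $\sum_{j\in Q}(2\gamma_j+1)\ge-2-2\gamma_1\ge2H-2$. The squared $L^2$ norm is therefore at most $C\int_I\int_I|s-s'|^{2H-2}ds\,ds'\le C|I|^{2H}$.
\end{proof}

Let $R$ be the part of $Z_N^\delta$ obtained by inserting $1_{\{s-x_1>1\}}$ in the integral. It is piecewise linear. Since $pH>1$, Lemma \ref{Lem:remote} and Kolmogorov's criterion give
\begin{equation}\label{eq:R}
\E\sup_{t\le1}|R(t)|\le C .
\end{equation}
In the remaining part we write $\ell=\ell(\bx)$ and substitute
\[
s=s_v(\bx):=x_k+v\ell=(1+v)x_k-vx_1,\qquad v>0 .
\]
For $\bx\in\Delta$ set
\[
c_v(\bx)=k!\,\ell\,g_N(s_v\one-\bx)\,1_{\{0<s_v\le1,\ \delta\le\ell\le1/(1+v)\}},
\]
and set $c_v=0$ off $\Delta$. On the support of $c_v$ we have $\bx\in[-1,1]^k$ and $\ell<1$. Write $[\bu]=u_1\cdots u_k$. For a set $A$ of pairs $(\ell,\bu)$, define
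\begin{equation}\label{eq:ZA}
Z[A](t)=\int_0^\infty J\big(c_v\,[\bu]\,1_A\,1_{\{s_v\le t\}}\big)\,dv .
\end{equation}
Each $s_v$ is linear in $\bx$, so Theorem \ref{Thm:max} applies for every fixed $v$. Since the noise is centered,
\begin{equation}\label{eq:decomp}
Z_N^\delta=R+Z[\ell<d]+Z[A_1]+Z[A_0],
\end{equation}
where
\[
A_1=\{\ell\ge d(\bu),\ \max_j|u_j|>1\},\qquad A_0=\{\ell\ge d(\bu),\ \max_j|u_j|\le1\}.
\]

\begin{Lem}\label{Lem:c}
One has $|c_v|\le Cv^\alpha\ell^{(1-k)/2}$. Moreover, there is $\rho\in L^1(0,\infty)$, independent of $N$ and $\delta$, such that for every interval $I\subset[0,1]$ and every function $w\ge0$,
\[
\int c_v^2\,1_{\{s_v\in I\}}\,w(\ell)\,d\mu^k\le\rho(v)^2\Big(|I|+\frac1N\Big)\int_{[\delta,1]}w(\ell)\,\frac{\mu(d\ell)}\ell .
\]
\end{Lem}

\begin{proof}
All coordinates of $s_v\one-\bx$ are at least $v\ell$, and $g^*$ is decreasing in each of them. This gives the first bound.

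For the second, fix $x_1$ and $x_k$. By monotonicity, the sums over $x_2,\ldots,x_{k-1}\in(x_1,x_k)$ are bounded by Lebesgue integrals. As $2+2\alpha+(k-2)=-1$, we get $\int c_v^2\,\mu(dx_2)\cdots\mu(dx_{k-1})\le\rho(v)^2/\ell$, where $\rho$ is a constant times the sum, over the monomials of $g^*$, of
\[
v^{\gamma_k}(1+v)^{\gamma_1}\prod_{1<j<k}\Big(\int_v^{v+1}y^{2\gamma_j}dy\Big)^{1/2}.
\]
This expression is $O(v^{-3/2-\gamma_1})$ at $0$ and $O(v^\alpha)$ at infinity, hence integrable. Finally, for fixed $\ell$, the set of $x_k$ with $x_k+v\ell\in I$ has $\mu$-measure at most $|I|+1/N$.
\end{proof}

We use Lemma \ref{Lem:c} together with the bound for harmonic sums
\begin{equation}\label{eq:harmonic}
\int_{[b,b']}\frac{\mu(d\ell)}\ell\le\ln\frac{b'}b+\min\Big\{1,\frac1{Nb}\Big\},\qquad0<b\le b'.
\end{equation}
Minkowski's inequality in (\ref{eq:ZA}), followed by (\ref{eq:max q}) with $q=2$, gives
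\begin{equation}\label{eq:L2max}
\E\sup_{t\le1}Z[A](t)^2\le C\,V(A),\qquad V(A):=\int\int_{[\delta,1]}1_A(\ell,\bu)\,\frac{\mu(d\ell)}\ell\,\hat\pi^k(d\bu).
\end{equation}
By (\ref{eq:harmonic}), $V(A_0)\le C+\Lambda$.

The next lemma is the main point. The discarded terms may carry most of the variance, but they are bounded in $L^1$.

\begin{Lem}\label{Lem:discard}
For $b\in(0,1]$,
\[
\E\sup_{t\le1}\big|Z[\ell<d\wedge b](t)\big|\le C\sum_{|S|\ge2}\int\Big(1\wedge\frac b{d_S(\bu)}\Big)^{1/2}\prod_{j\in S}(u_j^2\wedge|u_j|)\,\nu(du_j).
\]
In particular, $\E\sup_{t\le1}|Z[\ell<d](t)|\le C$.
\end{Lem}

\begin{proof}
Let $|S|=r\ge2$ and $h\in(0,1]$. The restriction of $c_v$ to $\{h/2\le\ell<h\}$ has $L^2(\mu^k)$ norm at most $C\rho(v)$. On its support, $(x_j)_{j\in S}$ is an increasing tuple in $[-1,1]$ of diameter less than $h$, and such tuples have measure at most $Ch^{r-1}$. Apply the Cauchy--Schwarz inequality, and add the resulting bounds for $h,h/2,h/4,\ldots$ to obtain
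\begin{equation}\label{eq:L1L2}
\int\Big(\int c_v^2\,1_{\{\ell<h\}}\,d\mu^{S^c}\Big)^{1/2}d\mu^S\le C\rho(v)\,h^{(r-1)/2}.
\end{equation}

Adding to $S$ an index $j$ with $|u_j|>1$ does not decrease $d_S(\bu)$. Hence we can choose measurably a set $S(\bu)$ which attains the maximum in $d(\bu)$ and contains all such indices. On $\{S(\bu)=S\}$ we have $d=d_S$, which depends only on $(u_j)_{j\in S}$, and $|u_j|\le1$ for $j\notin S$. By (\ref{eq:L1L2}) and (\ref{eq:standing}),
\[
\big\|c_v[\bu]1_{\{\ell<d\wedge b,\ S(\bu)=S\}}\big\|_{S,1}\le C\rho(v)\int(d_S\wedge b)^{(r-1)/2}\prod_{j\in S}|u_j|\,\nu(du_j).
\]
Now $d_S^{(r-1)/2}\prod_{j\in S}|u_j|=\prod_{j\in S}(u_j^2\wedge|u_j|)$. Apply (\ref{eq:max q}) with $q=1$, integrate in $v$ and sum over $S$. The last assertion is the case $b=1$, by (\ref{eq:standing}).
\end{proof}

We next compute the variance carried by a range of scales. For $\tau\ge0$ and a step function $\chi$ vanishing outside $(0,1]$, let
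\[
F^\tau_\chi(\bx)=\int_\tau^\infty c_v(\bx)\,\chi(s_v(\bx))\,dv,\qquad
g^\tau(\by)=g(\by)1_{\{\min_jy_j>\tau\ell(\by)\}},\qquad\sigma_\tau^2=2\,k!\,C_{g^\tau}.
\]
By dominated convergence, $\sigma_\tau^2\to\sigma_0^2=\sigma^2$ as $\tau\to0$.

\begin{Lem}\label{Lem:var}
Fix $\tau$, $\chi$ and $\eta>0$. There is a constant $C'$ such that, whenever $1/N\le\delta\le b\le1$,
\[
\Big|\int(F_\chi^\tau)^2\,1_{\{\ell\ge b\}}\,d\mu^k-\sigma_\tau^2\|\chi\|_{L^2}^2\ln\frac1b\Big|\le\eta\ln\frac1b+C'.
\]
\end{Lem}

\begin{proof}
For $h\ge\delta$, let $D(h)$ be the integral of $(F^\tau_\chi)^2$ over $\{h\le\ell<eh\}$. It is bounded uniformly, by Minkowski's inequality and Lemma \ref{Lem:c}. We show that
\begin{equation}\label{eq:shell}
D(h)\to\sigma_\tau^2\|\chi\|_{L^2}^2\qquad\text{as $h\to0$ and $Nh\to\infty$}.
\end{equation}
The lemma then follows by summing over those $h=b,eb,e^2b,\ldots$ which are less than $1$. Indeed, since $b\ge1/N$, all but a bounded number of these terms are within $\eta$ of the limit.

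Let $\tilde g(\by)=g_N(\by)1_{\{\min_jy_j>\tau\ell(\by),\ \max_jy_j\le1\}}$. Returning to the variable $s$ and using symmetry, we have
\[
D(h)=k!\iint\chi(s)\chi(s')\int_{\R^k}\tilde g(s\one-\up\bx)\,\tilde g(s'\one-\up\bx)\,1_{\{h\le\ell(\up\bx)<eh\}}\,d\bx\,ds\,ds'.
\]
Substitute $s'=s+hz$ and $\bx=s\one-h\by$. The Jacobian is $h^{k+1}=h^{-2\alpha}$. For a.e.\ $(s,z,\by)$, the two factors $h^{-\alpha}\tilde g$ tend to $g^\tau(\by)$ and $g^\tau(\by+z\one)$.

If $s>\up{x_j}$, then $\up s-\up{x_j}\ge(s-x_j)/2>0$. So for $Nh\ge2$ the integrand is dominated by
\[
C\,1_{[0,1]}(s)\,g^*(\by)g^*(\by+z\one)1_{\{1/2\le\ell(\by)<4\}}.
\]
For $f=g^*$ or $f=g^\tau$, the translation invariance of $\ell$ and the homogeneity of $f$ give
\begin{align*}
\int_\R\int f(\by)f(\by+z\one)1_{\{b_1\le\ell(\by)<b_2\}}\,d\by\,dz
&=2\int f(\by)f(\by+\one)\int_0^\infty1_{\{b_1\le z\ell(\by)<b_2\}}\frac{dz}z\,d\by\\
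&=2C_f\ln\frac{b_2}{b_1}.
\end{align*}
Since $C_{g^*}<\infty$, the dominating function is integrable, and (\ref{eq:shell}) follows.
\end{proof}

\begin{Lem}\label{Lem:mixed}
Let $\Phi=\ell^{(1-k)/2}\,[\bu]\,1_{A_0}\,1_{\{\bx\in\Delta\cap[-1,1]^k,\ \delta\le\ell\le1\}}$. If $|\pi|\ge1/2$, then for every nonempty $S$,
\[
\|\Phi\|_{S,4}^4\le C\Big(1+\Lambda^2\int u^2\,\pi(du)\Big).
\]
\end{Lem}

\begin{proof}
Let $r=|S|$ and $\bx_S=(x_j)_{j\in S}$. Given $\bx_S$, the other coordinates for which $\bx\in\Delta$ and $\ell(\bx)\le h$ have measure at most $(2h)^{k-r}$.

Suppose first that $r\ge2$. On $A_0$ we have $\ell\ge d_S\vee\ell(\bx_S)$ and $\prod_{j\in S}u_j^2=d_S^{r-1}$. Summing over dyadic values of $\ell$, we get
\[
\int\Phi^2\,dm^{S^c}\le C\,d_S^{r-1}\big(d_S\vee\ell(\bx_S)\big)^{1-r}.
\]
The increasing tuples $\bx_S$ in $[-1,1]$ with $\ell(\bx_S)\le h$ have measure at most $Ch^{r-1}$. So the square of the right side has $\mu^S$-integral at most $Cd_S^{r-1}=C\prod_{j\in S}u_j^2$. Integrating over $|u_j|\le1$, $j\in S$, gives $\|\Phi\|_{S,4}^4\le C$.

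Now let $S=\{j\}$. The same dyadic summation gives
\[
\int\Phi^2\,dm^{S^c}\le Cu_j^2\int(1+\lambda_\delta)\,d\pi^{S^c}.
\]
Replacing $u_j$ by $1$ lowers $\lambda_\delta$ by at most $\ln u_j^{-2}$. By (\ref{eq:mono1}), the right side is thus at most $Cu_j^2(1+\Lambda+\ln u_j^{-2})$. Square this, integrate over $|x_j|\le1$ and $|u_j|\le1$, and use the boundedness of $u^2(\ln u^{-2})^2$ on $[-1,1]$.
\end{proof}

Theorem \ref{Thm:main} follows from the case $\delta=1/N$ of the next result. Indeed, the distance between the partial sum process and its linear interpolation is bounded by the modulus of continuity of the latter at $1/N$.

\begin{Pro}\label{Pro:main}
Let $N\to\infty$, possibly along a subsequence. Suppose that the noise is centered and satisfies (\ref{eq:noise}), and that $1/N\le\delta=\delta_N\to0$. Then $\Lambda\to\infty$ and $\Lambda^{-1/2}Z_N^\delta\Rightarrow\sigma B$.
\end{Pro}

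\begin{proof}
Condition (\ref{eq:noise}) says that $\pi$ converges weakly to the unit mass at $0$ and that $\int_{|u|>1}|u|^p\,d\nu\to0$. Since $\lambda\ge\ln\eta^{-2}$ on $[-\eta,\eta]^k$, we have $\Lambda\to\infty$. Lemma \ref{Lem:mixed} gives
\begin{equation}\label{eq:small}
\max_{S\ne\emptyset}\|\Phi\|_{S,4}=o(\sqrt\Lambda).
\end{equation}

\emph{Step 1: negligible terms.} The first two terms of (\ref{eq:decomp}) are negligible by (\ref{eq:R}) and Lemma \ref{Lem:discard}. Consider $Z[A_1]$. If two of the $|u_j|$ exceed $1$, then $d=1>\ell$. So exactly one of them does, say $|u_j|$. Apply (\ref{eq:max q}) with $q=1$ and $S=\{j\}$, then the Cauchy--Schwarz inequality in $x_j\in[-1,1]$, and then Lemma \ref{Lem:c}, (\ref{eq:harmonic}) and (\ref{eq:mono1}). This gives
\[
\E\sup_{t\le1}|Z[A_1](t)|\le C(1+\Lambda)^{1/2}\int_{|u|>1}|u|\,\nu(du)=o(\sqrt\Lambda).
\]
Let $M^\tau$ be defined like $Z[A_0]$, with the integral in (\ref{eq:ZA}) restricted to $v>\tau$. As in (\ref{eq:L2max}),
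\[
\Big\|\sup_{t\le1}|Z[A_0](t)-M^\tau(t)|\Big\|_{L^2}\le C(1+\Lambda)^{1/2}\int_0^\tau\rho(v)\,dv .
\]
Since $\sigma_\tau\to\sigma$, it remains to show that $\Lambda^{-1/2}M^\tau\Rightarrow\sigma_\tau B$ for each fixed $\tau>0$ with $\sigma_\tau>0$. From now on, constants may depend on $\tau$ and $\chi$.

\emph{Step 2: finite-dimensional distributions.} A linear combination $\sum_i\theta_iM^\tau(t_i)$ equals $J(\varphi)$, where
\[
\varphi=F^\tau_\chi\,[\bu]\,1_{A_0},\qquad\chi=\sum_i\theta_i1_{(0,t_i]}.
\]
We may assume $\chi\neq0$. We check the three conditions of Theorem \ref{Thm:criterion} for $\Lambda^{-1/2}\varphi$.

Apply Lemma \ref{Lem:var} with $b=\delta\vee d(\bu)$ and integrate with respect to $\pi^k$. This gives $\|\varphi\|^2\sim\sigma_\tau^2\|\chi\|_{L^2}^2\Lambda$. We must show that centering does not change this. For $\ell\le1$ and $\bu\in[-1,1]^k$, the inequality $\ell\ge d(\bu)$ is equivalent to
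\[
\prod_{i=1}^k\big(1\vee(u_i^2/\ell)\big)\le1/\ell .
\]
Hence each section of $A_0$ in the variable $u_j$ is either empty or an interval $[-c,c]$ with $\ell\le c^2\le1$. Since $U_0$ is centered, (\ref{eq:standing}) gives
\[
\big|\E[U_0;|U_0|\le c]\big|\le\E\big[|U_0|;|U_0|>c\big]\le\frac2{Nc}\le\frac2{N\sqrt\ell}.
\]
The measure $\nu$ has mass $N$. By Minkowski's inequality and Lemma \ref{Lem:c},
\[
\|P_j\varphi\|^2\le\frac CN\int\frac{(F_\chi^\tau)^2}\ell\,d\mu^k\le\frac CN\int_{[1/N,1]}\frac{\mu(d\ell)}{\ell^2}\le C .
\]
By (\ref{eq:basic}), $\E J(\varphi)^2\sim\sigma_\tau^2\|\chi\|_{L^2}^2\Lambda$, which is condition 1.

Since $\int_\tau^\infty v^\alpha dv<\infty$, the first bound of Lemma \ref{Lem:c} gives $|\varphi|\le C|\Phi|$. So condition 2 follows from (\ref{eq:small}). Finally,
\[
\|\varphi(\bx,\cdot)\|_{L^2(P^k)}\le(2/N)^{k/2}|F_\chi^\tau(\bx)|\le Cf_N^*(\bx),\qquad
f_N^*(\bx):=N^{-1/2}\sum_{n=1}^Ng^*(n\one-N\bx).
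\]
The contraction estimate in the proof of Theorem 3.3 of \cite{BT16} is made for the dominating kernel $g^*$, and states that $\sup_N\|f_N^*\star_rf_N^*\|_{\ell^2}<\infty$ for $r=1,\ldots,k-1$. As $\Lambda\to\infty$, condition 3 holds with $f_n=C\Lambda^{-1/2}f_N^*$.

\emph{Step 3: tightness.} Let $I\subset[0,1]$ be an interval. For each $v>\tau$, apply (\ref{eq:max 4}) to $c_v1_{\{s_v\in I\}}[\bu]1_{A_0}$. Bound the term $S=\emptyset$ by the second part of Lemma \ref{Lem:c}, and the other terms by its first part and (\ref{eq:small}). Integrating in $v$, we obtain
\[
\Big\|\sup_{t,t'\in I}|M^\tau(t)-M^\tau(t')|\Big\|_{L^4}\le C\Big(|I|+\frac1N\Big)^{1/2}(1+\Lambda)^{1/2}+o(\sqrt\Lambda).
\]
Divide $[0,1]$ into $n$ equal intervals. The probability that $\Lambda^{-1/2}M^\tau$ oscillates by more than $\eta$ on one of them has upper limit at most $C/(n\eta^4)$. Since $M^\tau(0)=0$, this proves tightness in $C[0,1]$.
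\end{proof}

\subsection{Proof of Theorems \ref{Thm:class} and \ref{Thm:DAN}}

\begin{proof}[Proof of Theorem \ref{Thm:class}]
Take $p=2$ and $\delta=1/N$. Here $\hat\pi$ is a probability measure. It is enough to consider $1/(2k)<\theta<1/2$. Put
\[
e_\theta=\frac k{k-1}(1-2\theta)<1,\qquad\omega_N=\E[\epsilon_N^2;|\epsilon_N|>N^\theta]=\hat\pi\{|u|>N^{\theta-1/2}\}.
\]
By (\ref{eq:lambda}), $\lambda\ge e_\theta\ln N$ if all $|u_j|\le N^{\theta-1/2}$, and $\lambda\le e_\theta\ln N$ if all $|u_j|>N^{\theta-1/2}$.

Suppose that statement 3 holds. Then so does (\ref{eq:noise}), and $(1-\omega_N)^ke_\theta\ln N\le\Lambda_N\le\ln N$. Since $e_\theta\to1$ as $\theta\downarrow1/(2k)$, we get $\Lambda_N\sim\ln N$. Theorem \ref{Thm:main} yields statement 1, which implies statement 2.

Suppose that statement 2 holds. By (\ref{eq:R}) and Lemma \ref{Lem:discard},
\[
(\ln N)^{-1/2}Z[\ell\ge d](1)\ConvD N(0,\sigma^2).
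\]
On the other hand, (\ref{eq:basic}) and Lemma \ref{Lem:var} with $\tau=0$ give
\[
\E Z[\ell\ge d](1)^2\le\sigma^2\int\lambda_\delta\,d\hat\pi^k+o(\ln N)\le\sigma^2\big(1-(1-e_\theta)\omega_N^k+o(1)\big)\ln N .
\]
By Fatou's lemma, the lower limit of the second moments is at least the second moment of the limit. Hence $\omega_N\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:DAN}]
Take $\epsilon_{N,i}=\sqrt N\epsilon_i/b_N$ and $p\in(1/H,2)$. The first condition in (\ref{eq:noise}) reads $NK(\eta b_N)/b_N^2\to1$, which holds by slow variation. For the second,
\[
Nb_N^{-p}\,\E\big[|\epsilon_1|^p;|\epsilon_1|>b_N\big]\le\frac N{b_N^2}\sum_{j\ge0}2^{j(p-2)}\big(K(2^{j+1}b_N)-K(2^jb_N)\big)\to0,
\]
by Potter's bounds and dominated convergence. Since $A_N^2=N\Lambda_N(b_N^2/N)^k$, the convergence follows from Theorem \ref{Thm:main}.

Now let $\Prob(|\epsilon_1|>x)\sim cx^{-2}$. Then $K(x)\sim2c\ln x$ and $b_N^2\sim cN\ln N$. For $0\le y<1$,
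\[
\pi\{\ln u^{-2}\ge y\ln N\}=Nb_N^{-2}K(b_NN^{-y/2})\to1-y .
\]
Let $Y_1,\ldots,Y_k$ be independent and uniform on $[0,1]$. It follows that
\[
\frac{\Lambda_N}{\ln N}\to\E\min\Big\{1,\ \min_{|S|\ge2}\frac{\sum_{j\in S}Y_j}{|S|-1}\Big\}=\int_0^1\Prob\Big(\sum_{j=1}^k(y-Y_j)^+\le y\Big)\,dy .
\]
Condition on the number $r$ of indices with $Y_j<y$. The probability equals $\sum_{r=0}^k\binom kry^r(1-y)^{k-r}/r!$, whose integral is $(k+1)^{-1}\sum_{r=0}^k1/r!$. This proves (\ref{eq:student}).
\end{proof}

\subsection{Proof of Theorems \ref{Thm:exist} and \ref{Thm:levy}}\label{Sec:proof levy}

We discretize the L\'evy noise. In the notation of Section \ref{Sec:proof main}, take $L=1$, $p=2$ and $U_x=\xi((x-1/N,x])$.

\begin{Lem}\label{Lem:discretize}
Fix $\xi$ and $\delta\in(0,1)$, and let $N\to\infty$. Then $\hat\pi\to\kappa$ weakly. The process $Z^\delta$ is well defined on $[0,1]$ and has a continuous version. Moreover, $Z_N^\delta(t)\to Z^\delta(t)$ in $L^2$ for each $t$, and $Z_N^\delta\Rightarrow Z^\delta$.
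\end{Lem}

\begin{proof}
The Fourier transform of $\hat\pi$ is $-N(e^{\psi/N})''=-(\psi''+(\psi')^2/N)e^{\psi/N}$. It tends to $-\psi''$, which is the Fourier transform of $\kappa$.

The variable $Z_N^\delta(t)$ is the multiple integral, with respect to $\xi$, of
\[
1_{\{\ell(\up\bx)\ge\delta\}}\int_0^tg_N(s\one-\up\bx)\,ds .
\]
As in Lemma \ref{Lem:var}, $|g_N(s\one-\up\bx)|\le Cg^*(s\one-\bx)$. So for large $N$ this function is dominated by $C1_{\{\ell(\bx)\ge\delta/2\}}\int_0^tg^*(s\one-\bx)\,ds$. The latter is square integrable, by the computation of Lemma \ref{Lem:remote} with Lebesgue measure in place of $\mu$. Dominated convergence, first in $s$ and then in $\bx$, gives the convergence in $L^2$.

Lemma \ref{Lem:remote} with $b=\delta$ gives $\E|Z_N^\delta(t)-Z_N^\delta(t')|^2\le C_\delta|t-t'|^{2H}$, where $2H>1$. This yields tightness and the continuous version.
\end{proof}

For $T>0$, let $\xi_T(A)=T^{-1/2}\xi(TA)$. This is a standardized L\'evy noise, whose measure $\kappa_T$ is the image of $\kappa$ under $u\mapsto u/\sqrt T$. By homogeneity of the kernel,
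\begin{equation}\label{eq:scaling}
Z^\delta(Tt;\xi)=\sqrt T\,Z^{\delta/T}(t;\xi_T).
\end{equation}
In particular, $Z^\delta$ is defined and continuous on $[0,\infty)$ for every $\delta>0$.

\begin{Lem}\label{Lem:cont}
If $T_n\to\infty$ and $0<\delta_n\to0$, then
\[
\Big(\int\lambda_{\delta_n}\,d\kappa_{T_n}^k\Big)^{-1/2}Z^{\delta_n}(\,\cdot\,;\xi_{T_n})\Rightarrow\sigma B .
\]
\end{Lem}

\begin{proof}
Discretize $\xi_{T_n}$ with $N=N_n\ge1/\delta_n$. By Lemma \ref{Lem:discretize}, we can let $N_n$ increase so fast that three errors tend to $0$: the Prokhorov distance between the laws of $Z_{N_n}^{\delta_n}$ and $Z^{\delta_n}(\,\cdot\,;\xi_{T_n})$, the Prokhorov distance between $\hat\pi$ and $\kappa_{T_n}$, and the difference between the integrals of $\lambda_{\delta_n}$ under $\hat\pi^k$ and $\kappa_{T_n}^k$.

Then $\hat\pi$ converges weakly to the unit mass at $0$, which is (\ref{eq:noise}) with $p=2$. By (\ref{eq:mono2}), $\Lambda\sim\int\lambda_{\delta_n}d\hat\pi^k$. It remains to apply Proposition \ref{Pro:main}.
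\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:exist}]
Let $y_j=\ln^+u_j^{-2}$, and let $y_{(2)}$ be the second smallest of $y_1,\ldots,y_k$. Every $S$ contains at least $|S|-1$ indices with $y_j\ge y_{(2)}$, and one may take for $S$ the indices of the two smallest values. Hence
\begin{equation}\label{eq:second}
y_{(2)}\le\lambda(\bu)\le2y_{(2)}.
\end{equation}
For $y\ge0$, the $\kappa^k$-probability of $\{y_{(2)}>y\}$ lies between $\kappa\{|u|<e^{-y/2}\}^{k-1}$ and $k$ times this number. So (\ref{eq:test}) is equivalent to $\int\lambda\,d\kappa^k<\infty$. Note also that (\ref{eq:test}) holds for $\kappa$ if and only if it holds for $\kappa_T$.

\emph{Statement 1 implies statement 2.} By (\ref{eq:scaling}), it suffices to work on $[0,1]$. Let $1/N\le\delta<b\le1/2$. The difference $Z_N^\delta-Z_N^b$ consists of the terms with $\delta\le\ell<b$, so
\[
Z_N^\delta-Z_N^b=R'+Z[\ell<d\wedge b]+Z[d\le\ell<b],
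\]
where $R'$ is the part with $s-x_1>1$. In $R'$, all coordinates of $s\one-\bx$ are at least $(s-x_1)/2$. For each $s$, its kernel therefore has squared $L^2(\mu^k)$ norm at most $Cb^{k-1}$, and so $\E\sup_t|R'(t)|\le C\sqrt b$. We bound the second term by Lemma \ref{Lem:discard}. For the third we use (\ref{eq:L2max}), where by (\ref{eq:harmonic})
\[
V(d\le\ell<b)\le\int\Big(\lambda_\delta-\ln\frac1b\Big)^+d\hat\pi^k+\frac1{N\delta}.
\]
The functions $(1\wedge(b/d_S))^{1/2}$ and $(\lambda_\delta-\ln(1/b))^+$ are bounded and continuous. Letting $N\to\infty$ and using Lemma \ref{Lem:discretize}, we get
\[
\E\sup_{t\le1}|Z^\delta(t)-Z^b(t)|\le C\sqrt b+C\sum_{|S|\ge2}\int\Big(1\wedge\frac b{d_S}\Big)^{1/2}d\kappa^k+C\Big(\int\Big(\lambda-\ln\frac1b\Big)^+d\kappa^k\Big)^{1/2}.
\]
The right side does not depend on $\delta$. Under (\ref{eq:test}), $\kappa(\{0\})=0$ and $\lambda$ is integrable, so the right side tends to $0$ as $b\to0$. Thus $(Z^\delta)$ is Cauchy in $L^1(\Omega;C[0,1])$.

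\emph{Statement 2 implies statement 3.} This is immediate.

\emph{Statement 3 implies statement 1.} Each $Z^\delta$ has stationary increments. So for every positive integer $T$ the sequence $Z^{\delta_n}(T)$ is tight, and by (\ref{eq:scaling}) so is $Z^{\delta_n/T}(1;\xi_T)$. Suppose that (\ref{eq:test}) fails. Then $\int\lambda_{\delta_n/T}\,d\kappa_T^k\to\infty$ as $n\to\infty$, for every $T$. We can therefore choose $n=n(T)$ so large that
\[
\Big(\int\lambda_{\delta_n/T}\,d\kappa_T^k\Big)^{-1/2}Z^{\delta_n/T}(1;\xi_T)\to0
\]
in probability as $T\to\infty$. This contradicts Lemma \ref{Lem:cont}, because $\sigma>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:levy}]
If $\bu$ has exactly $G$ nonzero coordinates, then (\ref{eq:lambda}) gives
\begin{equation}\label{eq:limit lambda}
\lim_{T\to\infty}\frac{\lambda(\bu/\sqrt T)}{\ln T}=\min_{2\le r\le G}\frac r{r-1}=1+\frac1{(G-1)^+},
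\end{equation}
where the empty minimum is $\infty$.

For part 2, note that $\delta/T=T^{-1-\beta}$. By (\ref{eq:limit lambda}) and bounded convergence,
\[
\frac1{\ln T}\int\lambda_{\delta/T}\,d\kappa_T^k\to1+\E\min\Big\{\beta,\frac1{(G-1)^+}\Big\}.
\]
The conclusion follows from (\ref{eq:scaling}) and Lemma \ref{Lem:cont}.

For part 1, we have $G=k$ almost surely. By (\ref{eq:second}), $\lambda(\bu/\sqrt T)\le2\ln T+2\lambda(\bu)$ for $T\ge1$, and $\lambda$ is $\kappa^k$-integrable. So dominated convergence gives
\[
\int\lambda\,d\kappa_T^k\sim\frac k{k-1}\ln T .
\]
Let $T_n\to\infty$. By Theorem \ref{Thm:exist} and monotone convergence, we can choose $\delta_n\to0$ so small that
\[
\E\sup_{t\le1}\big|Z(t;\xi_{T_n})-Z^{\delta_n}(t;\xi_{T_n})\big|\le1,\qquad\int(\lambda-\lambda_{\delta_n})\,d\kappa_{T_n}^k\le1 .
\]
Letting $\delta\to0$ in (\ref{eq:scaling}) gives $Z(T_nt;\xi)=\sqrt{T_n}\,Z(t;\xi_{T_n})$. Lemma \ref{Lem:cont} now completes the proof.
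\end{proof}

\begin{Rem}
Theorem \ref{Thm:class} gives a necessary and sufficient condition for the normalization and the limit in (\ref{eq:BT}). For convergence to Brownian motion under some other normalization, we have shown only that (\ref{eq:noise}) is sufficient.
\end{Rem}

\end{document}
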